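# Neural Network Source Terms in Elliptic PDEs: Boundary Blow-up and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network embedded in a PDE is trained by comparing the PDE solution with data, although the object of interest is often the network itself. For the infinite-width limit of the elliptic model of Sirignano, MacArt and Spiliopoulos, we ask whether the trained network converges to the true source term. With tanh activation and Gaussian initialization, it generally does not. In every dimension, for a generic source in $H^s$ with $s<1$, the PDE solution converges to the target while the network is unbounded in $L^2$. The blow-up occurs in a shrinking boundary layer, outside which the network converges. On an interval, the worst-case growth has exact order $(\log t)^{3/2}$, and $H^1$ is the exact threshold for recovery. For a class of radial initial laws, we bound the growth from both sides by powers of the local tail index. In this class, every source is recovered if and only if the initial weights have an infinite moment.

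## 1 Introduction

Let $U\subset\mathbb R^d$ be a bounded domain, $A$ a self-adjoint elliptic operator, and $h$ a target profile. Sirignano, MacArt and Spiliopoulos [1] fit the model

$$Au=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i)\ \text{ in }U,\qquad u=0\ \text{ on }\partial U,\tag{1.1}$$

where $\beta\in(\frac12,1)$, by gradient descent with learning rate $\alpha N^{2\beta-1}$. Their objective is $\frac12\sum_{\ell\le L}\langle u-h,m_\ell\rangle^2$ or its strong form $\frac12\|u-h\|^2$. Unmarked norms and inner products are those of $L^2(U)$.

For the strong form, the limit as $N\to\infty$ is the system [1, Section 9]

$$Au^*(t)=g_t,\qquad A\hat u^*(t)=u^*(t)-h,\qquad g_t=-\int_0^tT_B\hat u^*(\tau)\,d\tau,\tag{1.2}$$

with Dirichlet conditions on $u^*$ and $\hat u^*$. Here $g_t$ is the network at training time $t$, and $T_B$ is the integral operator of the tangent kernel [2]

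$$B(x,x')=\alpha\,\mathbb E\big[\sigma(\omega\cdot\bar x)\sigma(\omega\cdot\bar x')+c^2\sigma'(\omega\cdot\bar x)\sigma'(\omega\cdot\bar x')\,\bar x\cdot\bar x'\big].\tag{1.3}$$

We write $\omega=(w,\eta)$ and $\bar x=(x,1)$, and the expectation is over the initialization.

Suppose that the target comes from a true source $f=Ah\in L^2(U)$. The data are exact and determine $f$, and $u^*(t)\to h$. *Does the network $g_t$ converge to $f$?*

We prove that the answer depends on the tails of the initial law. For Gaussian inner weights, which are used in the experiments of [1], a generic source gives

$$\lim_{t\to\infty}\|u^*(t)-h\|=0\qquad\text{and}\qquad\limsup_{t\to\infty}\|g_t\|=\infty.$$

The divergence is established in three stages. We first show that by time $t$ the network resolves a length $1/n$ in the interior, but a much smaller length $\delta$ at the boundary. Next, we show that an inward average over the length $1/n$ is almost invisible to the training dynamics, although it removes the boundary layer. Finally, we use such an average as the true source, and show that training restores the layer.

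### 1.1 Learned Closures and Earlier Work

In applications the network represents missing physics, such as a turbulence closure, and is reused outside the problem on which it was trained. The long-time results of [1], and those of Riedl, Sirignano and Spiliopoulos [3] for semilinear parabolic equations, concern the objective, the solution and the adjoint. Holler and Morina [4] study convergence of the learned term for minimizers of explicitly regularized problems. Zuazua [5] shows that parameters can escape to infinity while the function they represent converges. Here the represented function itself diverges.

Our positive result for heavy tails follows the idea of Natterer's analysis of oversmoothing regularization in Hilbert scales [6]. The closest precedent we know for the divergence is the loss of derivatives in the $L^2$ projection onto polynomials, studied by Canuto and Quarteroni [7]. Their $H^2$ estimate also has the exponent $3/2$. It uses explicit orthogonal polynomials, whereas (1.3) is not translation invariant and has no explicit eigenfunctions.

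Fine resolution at endpoints also causes the instabilities in [8, 9]. Those concern finitely many samples, while (1.2) uses all of $h$. Fu and Wang [10] prove optimal Sobolev approximation rates for sigmoidal networks with suitably scaled weights. Our question concerns the approximant that training selects.

### 1.2 Organization of the Article

The theorems are stated in Section 2. Section 3 collects a-priori bounds, and Section 4 derives the upper bounds. Section 5 proves the two facts behind the blow-up, which are combined in Section 6. Section 7 gives the sharp result on an interval. Open questions are listed in Section 8.

## 2 Main Results

**Assumption 2.1.** The bounded open set $U$ is convex, or it has a $C^2$ boundary and is star-shaped with respect to a ball. The operator is $Au=-\nabla\cdot(a\nabla u)+a_0u$. Its coefficients are smooth near $\bar U$, the matrix $a$ is symmetric positive definite, and $a_0\ge0$.

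Then $D(A)=H^2\cap H^1_0$, and $\|v\|_{H^2}\le C\|Av\|$ on $D(A)$ [11, Chapters 2 and 3].

**Assumption 2.2.** The network and its initialization satisfy the following conditions.

- The activation $\sigma$ is tanh or the logistic function.
- The outer weight is bounded, centered, not identically zero, and independent of $\omega$.
- The vector $\omega$ has finite variance and a positive $C^2$ density $p(\omega)=P(|\omega|)$.
- The *tail index* $k(r)=-rP'(r)/P(r)$ satisfies $0\le rk'(r)\le2k(r)$.

Examples are i.i.d. centered Gaussian coordinates, the densities proportional to $\exp(-(1+|\omega|^2)^{\nu/2})$ with $0<\nu\le2$, and multivariate Student laws with more than two degrees of freedom.

We parametrize large training times by a weight size $W$:

$$k=k(W),\qquad n=kW,\qquad \delta=\frac1{kn},\qquad t=\frac{n^4}{P(W)}.\tag{2.1}$$

The map $W\mapsto t$ is continuous and increases to infinity. In the Gaussian case,

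$$k\asymp W^2\asymp\log t,\qquad n\asymp k^{3/2},\qquad P(W)=P(0)e^{-k/2}.\tag{2.2}$$

Write $g_t=S_tf$ for the solution of (1.2) with $h=A^{-1}f$, and set

$$\Gamma(t)=\sup_{\tau\le t}\|S_\tau\|_{L^2\to L^2},\qquad U_y=\{x\in U:\operatorname{dist}(x,\partial U)>y\}.$$

Both assumptions hold throughout. A property is *generic* if it holds on a dense $G_\delta$ set.

**Theorem 2.3.** For all large $t$,

$$c\,k^{3/2}\le\Gamma(t)\le C\,k^2.$$

Moreover, with $y(t)=8\log k/W\to0$, every $f\in L^2(U)$ satisfies $\|g_t-f\|_{L^2(U_{y(t)})}\to0$.

**Theorem 2.4.** If some moment of $|\omega|$ is infinite, then $g_t\to f$ in $L^2(U)$ for every $f\in L^2(U)$. If all moments are finite, then $\limsup_t\|g_t\|=\infty$ for generic $f\in L^2(U)$.

For Gaussian weights, the divergence persists for smoother sources.

**Theorem 2.5.** Let $\omega$ be Gaussian.

(a) If $0\le s<1$, then $\limsup_t\|g_t\|=\infty$ for generic $f\in H^s(U)$. If $s\ge4/3$, then $g_t\to f$ in $L^2$ for every $f\in H^s(U)$.

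(b) If $0\le s<d/2+4/3$, then $\limsup_t\|g_t\|_{L^\infty}=\infty$ for generic $f\in H^s(U)$. In particular, this occurs for some $f\in C^1(\bar U)$.

(c) If $d=1$, then $\limsup_t\|\partial_xu^*(t)\|_{L^\infty}=\infty$ for generic $f\in L^2(U)$, although $h\in C^1(\bar U)$.

For the equation in the first numerical example of [1], the lower bounds on the growth and on the required smoothness are sharp.

**Theorem 2.6.** Let $\omega$ be Gaussian, $U=(0,1)$, and $a,a_0$ constant. Then $\Gamma(t)\asymp(\log t)^{3/2}$, and for $s\ge0$ and large $t$,

$$\|g_t-f\|\le C_s(\log t)^{3(1-s)/2}\|f\|_{H^s}.$$

The network converges to $f$ in $L^2$ for every $f\in H^s(U)$ if and only if $s\ge1$.

Finite networks trained on finitely many moments inherit the blow-up. Let $\{m_\ell\}_{\ell\ge1}\subset D(A)$ be any orthonormal basis of $L^2(U)$. Let $g^N_t$ and $u^N(t)$ be the network and the solution in (1.1), trained on the first $L$ moments.

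**Corollary 2.7.** Suppose that all moments of $|\omega|$ are finite. For generic $f\in L^2(U)$ and every $\epsilon>0$, there are $t$ and $L_0$ such that, for each $L\ge L_0$,

$$\lim_{N\to\infty}\mathbb P\big[\|u^N(t)-h\|<\epsilon\ \text{ and }\ \|g^N_t\|>1/\epsilon\big]=1.$$

## 3 A-priori Bounds

From now on, $c$ and $C$ denote positive constants that depend on the fixed data and on any parameter shown as a subscript. We always take $W$ sufficiently large, and put

$$\rho=P(W)^{1/2}=n^2/\sqrt t.$$

**Scales.** The function $k(r)$ is nondecreasing, $k(r)/r^2$ is nonincreasing, and $\log P$ is concave in $\log r$. Hence, for $\Lambda\ge1$ and $r>0$,

$$k\le k(\Lambda W)\le\Lambda^2k,\qquad k\le CW^2,\qquad P(r)\le P(W)(W/r)^k.\tag{3.1}$$

Finite variance gives $k>d+3$ for large $W$. All moments are finite exactly when $k(\cdot)$ is unbounded.

A subscript "$-$" refers to the scale $W/\Lambda$. By (3.1),

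$$n_-\ge\Lambda^{-3}n,\qquad\Lambda\delta\le\delta_-\le\Lambda^5\delta,\qquad\Lambda^{-12-k}t\le t_-\le\Lambda^{-k_-}t.\tag{3.2}$$

Also $\rho\le\Lambda^{-k_-/2}\rho_-$, so for any constant $C$,

$$e^{Ck_-}\rho_-^{-1}\le e^{-k_-}\rho^{-1}\qquad\text{if }\Lambda\ge e^{2C+2}.\tag{3.3}$$

**The kernel.** Let $|v|_*=\langle v,T_Bv\rangle^{1/2}$. Let $\mathcal H=T_B^{1/2}L^2$ be the reproducing kernel Hilbert space of $B$, whose norm is dual to $|\cdot|_*$. By the Hahn–Banach theorem, a bound $|\langle f,v\rangle|\le\alpha_1|v|_*+\alpha_2\|v\|$ for all $v\in L^2(U)$ gives

$$f=f_1+f_2,\qquad\|f_1\|_{\mathcal H}\le\alpha_1,\qquad\|f_2\|\le\alpha_2.\tag{3.4}$$

Put $\mathcal R_jv(\omega)=\int_U\sigma^{(j)}(\omega\cdot\bar x)v(x)\,dx$. By (1.3),

$$|v|_*^2\asymp\|\mathcal R_0v\|_{H^1(p)}^2:=\int\big(|\mathcal R_0v|^2+|\nabla\mathcal R_0v|^2\big)p\,d\omega.$$

Consequently, every $g\in\mathcal H$ has a representation

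$$g(x)=\int\big[b_0(\omega)\sigma(\omega\cdot\bar x)+b_1(\omega)\cdot\bar x\,\sigma'(\omega\cdot\bar x)\big]p\,d\omega,\qquad\|(b_0,b_1)\|_{L^2(p)}\le C\|g\|_{\mathcal H}.\tag{3.5}$$

In particular, $\mathcal H$ embeds in $C^1(\bar U)$.

In the proofs a hat denotes the Fourier transform, with $v$ extended by zero. For $j\ge1$, the transform of $\mathcal R_jv$ in $\eta$ is

$$(i\lambda)^{j-1}\widehat{\sigma'}(\lambda)\,\hat v(-\lambda w).\tag{3.6}$$

The function $\widehat{\sigma'}$ is $\pi\lambda/\sinh(\pi\lambda/2)$ or $\pi\lambda/\sinh(\pi\lambda)$, so it lies between $ce^{-4|\lambda|}$ and $Ce^{-|\lambda|}$. Thus $T_B$ is injective and $\mathcal H$ is dense in $L^2$. Plancherel's theorem, used as in ridgelet analysis [12], gives for $j\ge j_0:=\lceil d/2\rceil+1$

$$\|\mathcal R_jv\|_{L^2(\mathbb R^{d+1})}=C\Big(\int|\widehat{\sigma'}|^2|\lambda|^{2j-2-d}d\lambda\Big)^{1/2}\|v\|\le(Cj)^j\|v\|.\tag{3.7}$$

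**The flow.** The operator $G=A^{-1}T_BA^{-1}$ is compact, positive and injective. System (1.2) has the solution

$$u^*(t)=(I-e^{-tG})h,\qquad S_t=A(I-e^{-tG})A^{-1}.$$

In particular, $u^*(t)\to h$. By (1.2), $S_t:L^2\to\mathcal H$ is bounded, locally uniformly in $t$. The definition of $G$ and duality give

$$|A^{-1}z|_*=\|G^{1/2}z\|,\qquad\|Au\|_{\mathcal H}=\|G^{-1/2}u\|\quad\text{for }u\in A^{-1}\mathcal H=G^{1/2}L^2.\tag{3.8}$$

**Inward averages.** Let $U$ be star-shaped with respect to a closed ball $Z\subset U$. Fix a smooth probability density $\chi$ supported in $Z$. For $0<\epsilon\le1/2$, set

$$M_\epsilon v(x)=\int v\big((1-\epsilon)x+\epsilon z\big)\chi(z)\,dz.$$

These operators are uniformly bounded on $L^2(U)$. Taylor expansion in $\epsilon$ gives

$$\|v-M_\epsilon v\|\le C\epsilon\|\nabla v\|,\qquad\|v-2M_\epsilon v+M_{2\epsilon}v\|\le C\epsilon^2\|v\|_{H^2}.\tag{3.9}$$

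For $x\in U$, the kernel $\epsilon^{-d}\chi((y-(1-\epsilon)x)/\epsilon)$ has compact support in $y\in U$. Integration by parts, Schur's test and interpolation therefore give

$$\|M_\epsilon Au\|_{H^s}\le C_s\epsilon^{-2-s}\|u\|,\qquad\|\nabla M_\epsilon^*f\|_{L^2(\mathbb R^d)}\le C\epsilon^{-1}\|f\|,\tag{3.10}$$

where $u\in D(A)$ and $M_\epsilon^*f$ is extended by zero.

The first lemma limits the resolution of the network.

**Lemma 3.1.** For $g\in\mathcal H$, put $E(g)=n^2\|A^{-1}g\|+\rho\|g\|_{\mathcal H}$. Then

$$\|\nabla g\|\le C\delta^{-1}\big(\|g\|+\rho\|g\|_{\mathcal H}\big),\qquad\|g\|\le Ck^2E(g),\qquad\|g\|_{L^2(U_{y(t)})}\le CE(g).$$

*Proof.* Let $q=\lceil k/2\rceil\ge j_0$. Write $g=g_1+g_2$ by splitting (3.5) into $|\omega|\le W$ and $|\omega|>W$. For a unit vector $\nu\in\mathbb R^d$, applying $\partial_\nu^j$ to the bracket in (3.5) gives

$$(w\cdot\nu)^j\big(b_0\sigma^{(j)}+b_1\cdot\bar x\,\sigma^{(j+1)}\big)+j(w\cdot\nu)^{j-1}\,b_1\cdot(\nu,0)\,\sigma^{(j)}.$$

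By (3.1), $\max(1,|\omega|)^jp^{1/2}\le CW^j\rho$ on the first region for $j=q$, and on the second for $j=j_0$. Pairing with $v\in L^2(U)$ and using (3.7), we obtain, with $C_1\ge1$,

$$\|\partial_\nu^qg_1\|\le(C_1qW)^q\rho\|g\|_{\mathcal H},\qquad\|\partial_\nu^{j_0}g_2\|\le(C_1j_0W)^{j_0}\rho\|g\|_{\mathcal H}.$$

Put $\ell=1/(2eC_1W)$, and let $I\subset U$ be a segment parallel to $\nu$ with length in $[\ell,2\ell]$. On $I$, let $Q$ be the sum of the Taylor polynomials of $g_1$ and $g_2$, of degrees $q-1$ and $j_0-1$. A Taylor remainder of order $j$ is bounded in $L^2(I)$ by $(2\ell)^j/j!$ times the norm of the $j$-th derivative. Summed in $L^2$ over segments with bounded overlap, $g-Q$ is therefore at most $C\rho\|g\|_{\mathcal H}$, and its derivative is at most $Cn\rho\|g\|_{\mathcal H}$.

For polynomials of degree less than $q$, the $L^2$ Markov inequality [13] states that $\|Q'\|_{L^2(I)}\le Cq^2\ell^{-1}\|Q\|_{L^2(I)}$. Every point of $U$ is the vertex of a cone in $U$ of fixed shape. Choose finitely many directions so that every such cone contains a basis from among them. In each direction, subdivide all chords of $U$ of length at least $\ell$ into segments $I$. Summation proves the first inequality.

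The second inequality follows from the first and from

$$\|g\|\le C\epsilon\|\nabla g\|+C\epsilon^{-2}\|A^{-1}g\|,\tag{3.11}$$

with $\epsilon$ a small multiple of $\delta$. Estimate (3.11) combines (3.9) and (3.10).

On the middle half of $I$, the factor $q^2$ improves to $q$, because Legendre expansion gives $\int_{-1}^1(1-x^2)|Q'|^2\le q^2\int_{-1}^1|Q|^2$. Hence

$$\|\nabla g\|_{L^2(U_{y+1/W})}\le Cn\big(\|g\|_{L^2(U_y)}+\rho\|g\|_{\mathcal H}\big).$$

The operator $M_\epsilon$ moves points by at most $\epsilon\operatorname{diam}U$. The local form of (3.11), with $\epsilon$ a small multiple of $1/n$, thus gives

$$\|g\|_{L^2(U_{y+2/W})}\le\tfrac12\|g\|_{L^2(U_y)}+CE(g).$$

Iterate $\lceil2\log_2k\rceil$ times from $y=0$, and use the second inequality. ∎

The next two lemmas show that frequencies up to $n$ are resolved.

**Lemma 3.2.** For each $K\ge1$, all large $W$, and $v\in L^2(U)$,

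$$\|\hat v\|_{L^2(|\xi|\le Kn)}\le e^{C_Kk}\rho^{-1}|v|_*+e^{-Kk}\|v\|.$$

*Proof.* Take $R\ge1$ with $U\subset\{|x|<R\}$. Put $q=\lceil k\rceil$, $r=4RKW$ and $b=\mathcal R_1v$, and let $|w|\le KW$.

For $|\operatorname{Re}z|\ge1$, the function $\sigma'$ is holomorphic and bounded by $Ce^{-|\operatorname{Re}z|}$. Cauchy's estimate on discs of radius $r/2$ gives

$$|\partial_\eta^jb|\le Cj!\,(2/r)^je^{-|\eta|/4}\|v\|,\qquad|\eta|\ge r.$$

We use a standard cutoff [14, Section 1.3]. Let $\zeta(\eta)$ be the convolution of $1_{[-2r,2r]}$ with $q$ uniform densities on $[-r/q,r/q]$. It equals one on $[-r,r]$, vanishes outside $[-3r,3r]$, and satisfies $|\zeta^{(j)}|\le(q/r)^j$ for $j\le q$. By Leibniz's rule and $q$ integrations by parts, the Fourier transform in $\eta$ of $(1-\zeta)b$ is at most $C(3/r)^qe^{-r/4}\|v\|$ for $\lambda\ge q$.

Now write $b=\zeta b+(1-\zeta)b$, and take the $L^2$ norm of (3.6) over $|w|\le KW$ and $\lambda\in[q,q+1]$. This gives

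$$e^{-Ck}\|\hat v\|_{L^2(|\xi|\le Kn)}\le CP(4r)^{-1/2}|v|_*+C_KW^{d/2-k}e^{-W}\|v\|.$$

By (3.1) at the scale $4r$, we have $P(4r)\ge e^{-C_Kk}P(W)$. The claim follows for large $W$. ∎

**Lemma 3.3.** Every $f\in L^2(U)$ can be written as $f_1+f_2$ with

$$\rho\|f_1\|_{\mathcal H}+\|f_2\|+n^2\|A^{-1}f_2\|\le\mathcal N,\tag{3.12}$$

where $\mathcal N=C\|f\|$. In the Gaussian case one can take $\mathcal N=C_sn^{-s}\|f\|_{H^s}$ for $f\in H^s(U)$. Moreover,

$$\|v\|\le C\big(\rho^{-1}|v|_*+n^{-2}\|Av\|\big),\qquad v\in D(A).\tag{3.13}$$

*Proof.* Let $\epsilon=1/n_-$ and $\tilde f=(2M_\epsilon-M_{2\epsilon})^*f$. By (3.9) and duality,

$$\|f-\tilde f\|+n_-^2\|A^{-1}(f-\tilde f)\|\le C\|f\|.$$

By (3.10) and Plancherel's theorem,

$$|\langle\tilde f,v\rangle|\le C\|f\|\big(\|\hat v\|_{L^2(|\xi|\le Kn_-)}+K^{-1}\|v\|\big).$$

Choose $K$ large, and then choose $\Lambda$ as in (3.3). Lemma 3.2 at the scale $W/\Lambda$ bounds the right side by $\|f\|(C\rho^{-1}|v|_*+\frac12\|v\|)$. By (3.4), $f$ has a decomposition satisfying (3.12), up to a remainder of norm at most $\frac12\|f\|$. Repeat on the remainder and sum the geometric series. Pairing (3.12) with $v$, for $f=v$, gives (3.13).

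In the Gaussian case, extend $f$ to $H^s(\mathbb R^d)$. Since $e^{-k_-}\le C_sn^{-s}$, Lemma 3.2 and (3.3) give

$$|\langle f,v\rangle|\le C_s\|f\|_{H^s}\big(\|\hat v\|_{L^2(|\xi|\le n_-)}+n_-^{-s}\|v\|\big)\le C_sn^{-s}\|f\|_{H^s}\big(\rho^{-1}|v|_*+\|v\|\big).$$

Use (3.4), and apply the first part to the $L^2$ component. ∎

## 4 Upper Bounds in Theorem 2.3

Take a decomposition satisfying (3.12), and set $h_i=A^{-1}f_i$. The function

$$u=(I-e^{-tG})h_2-e^{-tG}h_1\tag{4.1}$$

satisfies $Au=g_t-f_1$. By (3.8) and the spectral theorem,

$$E(Au)=n^2\big(\|u\|+\|(tG)^{-1/2}u\|\big)\le2n^2\big(\|h_2\|+\|(tG)^{-1/2}h_1\|\big)\le2\mathcal N.\tag{4.2}$$

Lemma 3.1 now gives

$$\|g_t-f\|\le Ck^2\mathcal N,\qquad\|g_t-f\|_{L^2(U_{y(t)})}\le C\mathcal N.\tag{4.3}$$

Since $k$ is nondecreasing in $t$, this proves $\Gamma(t)\le Ck^2$.

For $f\in\mathcal H$, we have $\|g_t-f\|_{\mathcal H}=\|e^{-tG}G^{-1/2}h\|\to0$. As $\mathcal H$ is dense, (4.3) proves the interior convergence for every $f\in L^2$. If $k$ is bounded, the same argument gives convergence on all of $U$. This is the first half of Theorem 2.4.

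In the Gaussian case, (4.3) gives $\|g_t-f\|\le C_sk^{2-3s/2}\|f\|_{H^s}$. This proves convergence for $s>4/3$, and by density for $s=4/3$.

## 5 Inward Averaging and the Boundary Layer

In Sections 5 and 6, $k(\cdot)$ is unbounded. Hence $\mathcal H\subset C^\infty(\bar U)$.

Lemma 3.1 allows a derivative to cost a factor $1/\delta$. The next lemma shows that, when tested in the norm $|\cdot|_*$, it costs only $n$, up to an exponentially small error.

**Lemma 5.1.** Fix $K\ge1$, and put $[v]=|v|_*+e^{-Kk}\rho\|v\|$. Suppose that $k=2q$ is a sufficiently large even integer. For $g\in\mathcal H$, $v\in L^2(U)$ and $\epsilon\le1/n$,

$$|\langle M_\epsilon g-g,v\rangle|\le C_K\,\epsilon n\,\|g\|_{\mathcal H}[v].\tag{5.1}$$

For $X=(z-x)\cdot\nabla$ with $z\in\bar U$, and $j=1,2$,

$$|\langle X^jg,v\rangle|\le C_K\,n^j\|g\|_{\mathcal H}[v].\tag{5.2}$$

*Proof. Step 1: truncating the tail index.* Let $\Lambda=\Lambda_K(W^2/k)^{1/4}$, with the constant $\Lambda_K\ge1$ chosen so that $\Lambda\ge e^{4K}$. Put $k_+=k(\Lambda W)$. By (3.1),

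$$k\le k_+\le C_KW\sqrt k.$$

Let $\tilde p=p$ on $|\omega|\le\Lambda W$, and $\tilde p=P(\Lambda W)(\Lambda W/|\omega|)^{k_+}$ elsewhere. Then $\tilde p$ is locally $C^{1,1}$, and

$$p\le\tilde p\le\rho^2(W/|\omega|)^k.$$

With $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, Assumption 2.2 gives $|\nabla^j\log\tilde p|\le Ck_+\langle\omega\rangle^{-j}$ for $j=1,2$. Since $W\le\Lambda^2\sqrt k$, for large $k$ we also have

$$\int_{|\omega|>\Lambda W}\tilde p\le C(\Lambda^3\sqrt k)^{d+1}\Lambda^{-k}\rho^2\le\Lambda^{-k/2}\rho^2\le e^{-2Kk}\rho^2.\tag{5.3}$$

*Step 2: a Landau–Kolmogorov inequality in the weights.* Let $b$ be $\mathcal R_0v$ or one of its first partial derivatives. For a unit vector $\nu\in\mathbb R^{d+1}$, put

$$p_j=\langle\omega\rangle^{2j}\tilde p,\qquad D_j=\|\partial_\nu^jb\|_{L^2(p_j)},\qquad0\le j\le q.$$

These norms are finite, by (3.7) for $j\ge j_0$ and by integrability of $p_j$ for $j<j_0$.

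We have $|b|\le C\|v\|$, $p_q\le(CW)^{2q}\rho^2$ and $\partial_\nu^q\mathcal R_0v=\mathcal R_q((\nu\cdot\bar x)^qv)$. Hence (5.3) and (3.7) give

$$D_0\le C[v],\qquad D_q\le(C_2n)^q\rho\|v\|.\tag{5.4}$$

For $1\le j<q$, two integrations by parts give

$$D_j^2=-\int\partial_\nu^{j-1}b\;\partial_\nu^{j+1}b\;p_j+\frac12\int(\partial_\nu^{j-1}b)^2\,\partial_\nu^2p_j\le D_{j-1}D_{j+1}+\mu^2D_{j-1}^2,\tag{5.5}$$

where $\mu=Ck_+$. Finiteness of the $D_j$ justifies the integrations, using cutoffs at infinity.

We claim that, for $j=1,2$ and any $y>0$,

$$D_j\le(y^2+2q\mu^2)^{1/2}D_{j-1}+y^{j-q}D_q.$$

Suppose that $D_j$ exceeds the first term, and put $r_i=D_i/D_{i-1}$. Inequality (5.5) says that $r_{i+1}\ge r_i-\mu^2/r_i$. Inductively, $r_{i+1}^2\ge r_i^2-2\mu^2$, and $r_i\ge y$ for $j\le i\le q$. Thus $D_q\ge y^{q-j}D_j$, proving the claim.

Take $y=e^{2K}C_2n$. Since $q\mu^2\le C_Kn^2$, (5.4) and polarization yield

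$$\|\langle\omega\rangle^j\nabla^jb\|_{L^2(\tilde p)}\le C_Kn^j[v],\qquad j=1,2.\tag{5.6}$$

*Step 3: moving affine maps to the weights.* Let $\mathcal L_\tau(w,\eta)=((1-\tau)w,\eta+\tau w\cdot z)$. Then

$$\mathcal R_0M_\epsilon^*v=\int(\mathcal R_0v)\circ\mathcal L_\epsilon\;\chi(z)\,dz.$$

For $\tau\le1/n$, we have $\tilde p\circ\mathcal L_\tau^{-1}\le(1+C\tau)^{k_+}\tilde p\le C_K\tilde p$. A change of variables and (5.6) therefore give

$$\big\|\partial_\tau\big((\mathcal R_0v)\circ\mathcal L_\tau\big)\big\|_{H^1(p)}\le C_Kn[v].$$

Integration in $\tau$ shows that $|M_\epsilon^*v-v|_*\le C_K\epsilon n[v]$, which is (5.1).

Finally, let $\widetilde X=w\cdot(z\partial_\eta-\nabla_w)$. Then $X^j\sigma(\omega\cdot\bar x)=\widetilde X^j\sigma(\omega\cdot\bar x)$. By (3.5),

$$|\langle X^jg,v\rangle|\le C\|g\|_{\mathcal H}\|\widetilde X^j\mathcal R_0v\|_{H^1(p)},$$

and (5.6) gives (5.2). ∎

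We now construct the layer. Some point of $\partial U$ has both a supporting hyperplane and an interior tangent ball. In the convex case, take a boundary point nearest to an interior point. In the smooth case, take a farthest one. In orthonormal coordinates $(x',x_d)$ centered there,

$$\{C|x'|^2<x_d<c\}\subset U\subset\{x_d>0\}.\tag{5.7}$$

Fix nonzero real Schwartz functions $\Psi$ on $\mathbb R^{d-1}$ and $\varphi$ on $\mathbb R$, with Fourier supports in the unit balls and with $\varphi$ even. Take $\Psi=1$ if $d=1$. Define

$$\Phi(x)=\Big(\frac{n^{d-1}}\delta\Big)^{1/2}\Psi(Y')\,\varphi(\sqrt Y)\,e^{-Y^2/k^3},\qquad Y'=nx',\quad Y=x_d/\delta.$$

**Lemma 5.2.** Let $\tilde A$ be a fixed second-order differential operator with polynomial coefficients. For $v\in L^2(U)$,

$$|\langle\tilde A\Phi,v\rangle|\le\delta^{-2}\big(e^{Ck}\rho^{-1}|v|_*+e^{-k}\|v\|\big).$$

*Proof.* The function $\varphi_k(Y)=\varphi(\sqrt Y)e^{-Y^2/k^3}$ is entire. For $|\operatorname{Im}z|\le2$,

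$$|\varphi_k(k^2z)|\le Ce^{k(\sqrt{|z|}-\operatorname{Re}(z^2))}\le Ce^{k(C-(\operatorname{Re}z)^2/2)}.$$

In the variables $(Y',Y)$, and apart from the normalizing factor, $\delta^2\tilde A\Phi$ is a fixed finite sum of products $\Psi_1(Y')\varphi_1(Y)$ with bounded coefficients. Each $\Psi_1$ has Fourier support in the unit ball, and each $\varphi_1$ has the form $Y^i\varphi_k^{(j)}$.

By Cauchy's estimate, $\varphi_1$ has $L^2$ norm at most $e^{Ck}$ on the lines $\operatorname{Im}Y=\pm k^2$. Shifting the contour gives

$$\int|\hat\varphi_1(\lambda)|^2e^{2k^2|\lambda|}\,d\lambda\le e^{Ck}.$$

The frequency $\lambda$ corresponds to $\xi_d=kn\lambda$, and the tangential frequencies satisfy $|\xi'|\le n$. Consequently,

$$\|\tilde A\Phi\|_{L^2(\mathbb R^d)}\le e^{Ck}\delta^{-2},\qquad\|\widehat{\tilde A\Phi}\|_{L^2(|\xi|>Kn)}\le e^{(C-K)k}\delta^{-2},$$

with $C$ independent of $K$. Apply Plancherel's theorem and Lemma 3.2, with $K$ a large constant. ∎

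**Lemma 5.3.** For large $W$, there is $\phi\in C_c^\infty(U)$ such that

$$\|\phi\|\le C,\qquad\|A\phi\|\le C\delta^{-2},\qquad\langle A\phi,\phi\rangle\ge c\delta^{-2},\tag{5.8}$$

$$\|\phi\|_{L^1}+\delta\|\nabla\phi\|_{L^1}\le Ck^{-1/2}n^{-d/2},\tag{5.9}$$

$$|\langle\phi,z\rangle|\le e^{Ck}\|(tG)^{1/2}z\|+Ck^{-1}\|z\|\qquad\text{for all }z\in L^2(U).\tag{5.10}$$

*Proof.* Multiplying $\varphi$ by the 28th power of its argument, we may assume that $\varphi(\sqrt Y)$ vanishes to order at least 14 at zero. Let $\zeta$ be a product cutoff supported in

$$k^{-1/4}\le Y\le2k^{1/9},\qquad|Y'|\le2k^{1/9}.$$

Choose it equal to one for $2k^{-1/4}\le Y\le k^{1/9}$ and $|Y'|\le k^{1/9}$, with derivatives of order $j\le2$ bounded by $Ck^{j/4}$. The paraboloid in (5.7) is $Y=C|Y'|^2/W$, and $W\ge c\sqrt k$. Since $\frac29-\frac12<-\frac14$, the support of $\zeta$ lies in $U$ for large $k$.

Set $\phi=\zeta\Phi$. The profiles $\Psi\varphi_k$ are bounded in the Schwartz class on $Y\ge0$, and converge there to $\Psi(Y')\varphi(\sqrt Y)$. Their decay and their vanishing at $Y=0$ show that the cutoff changes them by $O(k^{-3})$ in $H^2(\{Y>0\})$. Scaling and ellipticity give (5.8), (5.9), and

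$$\|\phi-\Phi\|_{H^2(U)}\le Ck^{-3}\delta^{-2}.$$

Write $A$ in nondivergence form. Obtain $\tilde A$ by replacing its coefficients with their quadratic Taylor polynomials at the boundary point. The coefficient errors are at most $Cn^{-3}(|Y'|+Y)^3$, so $\|A\phi-\tilde A\Phi\|\le Ck^{-3}\delta^{-2}$.

For $v=A^{-1}z$, Lemma 5.2 now gives

$$|\langle\phi,z\rangle|=|\langle A\phi,v\rangle|\le\delta^{-2}\big(e^{Ck}\rho^{-1}|v|_*+Ck^{-3}\|v\|\big).$$

Use (3.13), (3.8) and $\delta^{-2}=k^2n^2$ to obtain (5.10). ∎

## 6 Blow-up, Proofs of Theorems 2.3–2.5

**Proposition 6.1.** There is an integer $K$ with the following property. Whenever $k(W)$ is a sufficiently large even integer, there are $f\in C^\infty(\bar U)$ and $\tau\le2te^{2Kk}$ such that

$$\|f\|_{H^s}\le C_sn^{2+s}\quad(s\ge0),\qquad|\langle S_\tau f,\phi\rangle|\ge c\,k^{3/2}n^2.$$

*Proof. Step 1: the layer is learned within $O(k)$ spectral windows.* For $j\in\mathbb Z$, let $\Pi_j$ be the spectral projection of $tG$ for $(e^{-j-1},e^{-j}]$. Put

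$$\Pi_<=\sum_{j<-Kk}\Pi_j,\qquad\Pi_>=\sum_{j>Kk}\Pi_j,\qquad\Pi=I-\Pi_<-\Pi_>.$$

For large $K$, (5.10) with $z=\Pi_>\phi$ gives $\|\Pi_>\phi\|\le C/k$.

Lemma 3.1 at the scale $W/\Lambda$ gives

$$\|Au\|\le C\delta_-^{-2}\big(\|u\|+\|(t_-G)^{-1/2}u\|\big).$$

By (3.2), $\|A\Pi_<\phi\|\le C\Lambda^{-2}\delta^{-2}$ whenever $e^{Kk}\ge\Lambda^{12+k}$. Now write

$$\langle A\phi,\phi\rangle=\langle\phi,A\Pi_<\phi\rangle+\langle\Pi A\phi,\phi\rangle+\langle A\phi,\Pi_>\phi\rangle.$$

Fix $\Lambda$ large, and then fix $K$. For large $k$, (5.8) gives $\|\Pi A\phi\|\ge c\delta^{-2}$.

*Step 2: selecting one window.* Let $\nu_j=\|\Pi_jA\phi\|^2$. Then $\sum_j\nu_j\le C\delta^{-4}$, and $\nu_j\ge c\delta^{-4}/k$ for some $|j|\le Kk$. Let $i$ maximize $\nu_je^{-(|j|-Kk)_+/2}$. For large $k$,

$$\nu_i\ge c\delta^{-4}/k,\qquad|i|\le2Kk,\qquad\nu_j\le e^{|j-i|/2}\nu_i\quad(j\in\mathbb Z).$$

Put $T=te^i$, $F(\lambda)=e^{-\lambda}-e^{-2\lambda}$ and $z=F(TG)A\phi$. Then $\|z\|^2\ge c\nu_i$. Since $(\lambda+\lambda^{-1})F(\lambda)^2\le C\min(\lambda,\lambda^{-1})$,

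$$\|(TG)^{1/2}z\|^2+\|(TG)^{-1/2}z\|^2\le C\sum_je^{-|j-i|}\nu_j\le C\nu_i.$$

Set $u=z/\|z\|$, $g=Au$ and $v=A^{-1}u$. By (3.8),

$$\langle g,v\rangle=1,\qquad\|g\|_{\mathcal H}\le CT^{1/2},\qquad|v|_*\le CT^{-1/2}.$$

*Step 3: removing the layer from the source.* By (3.13),

$$\rho\|v\|\le C(T^{-1/2}+t^{-1/2})\le Ce^{Kk}T^{-1/2}.$$

Thus $[v]\le CT^{-1/2}$. Let $f=M_\epsilon g$, with $\epsilon$ a small constant multiple of $1/n$. Lemma 5.1 gives $\langle f,v\rangle\ge\frac12$, and (3.10) gives the required $H^s$ bounds. Finally,

$$\langle(S_{2T}-S_T)f,\phi\rangle=\langle A^{-1}f,F(TG)A\phi\rangle=\|z\|\langle f,v\rangle\ge c\,k^{-1/2}\delta^{-2}=c\,k^{3/2}n^2.$$

One of $\tau=T$ and $\tau=2T$ has the stated property. ∎

*End of the proofs of Theorems 2.3 and 2.4.* If $k$ is bounded, the lower bound on $\Gamma$ is immediate. Otherwise, let $\Lambda=e^{2K+1}$. Given a large $W$, choose $W'\le W/\Lambda$ so that $k(W')$ is the largest even integer not exceeding $k(W/\Lambda)$. By (3.1) and (3.2),

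$$k(W')\ge\Lambda^{-2}k-2,\qquad2t(W')e^{2Kk(W')}\le t.$$

Proposition 6.1 at $W'$ gives $\Gamma(t)\ge ck^{3/2}$.

The Banach–Steinhaus theorem now shows that $\sup_t\|S_tf\|=\infty$ for generic $f$. Since $S_t$ is locally bounded in $t$, the same holds for the upper limit at infinity. ∎

*End of the proof of Theorem 2.5.* Proposition 6.1, (5.8) and (5.9) give, for arbitrarily large $k$,

$$\sup_\tau\|S_\tau\|_{H^s\to L^2}\ge c_sk^{3/2}n^{-s},\qquad\sup_\tau\|S_\tau\|_{H^s\to L^\infty}\ge c_sk^2n^{d/2-s}.$$

For $d=1$ and $u\in D(A)$, integration by parts and (5.9) give $|\langle Au,\phi\rangle|\le C\delta^{-1/2}\|u'\|_{L^\infty}$. Hence

$$\sup_\tau\|\partial_xA^{-1}S_\tau\|_{L^2\to L^\infty}\ge ckn^{-1/2}.$$

Since $n\asymp k^{3/2}$, these three bounds tend to infinity in the stated ranges. Apply the Banach–Steinhaus theorem again. ∎

*Proof of Corollary 2.7.* By Theorem 2.4, there is a time $t$ with $\|u^*(t)-h\|<\epsilon$ and $\|g_t\|>1/\epsilon$. Let $\mathcal P_L$ project onto the span of $m_1,\dots,m_L$. The infinite-width network trained on $L$ moments is

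$$g_t^{(L)}=T_BA^{-1}\mathcal P_L\int_0^te^{-\tau G\mathcal P_L}h\,d\tau.$$

Since $G$ is compact, $G\mathcal P_L\to G$ in norm. Thus $g_t^{(L)}\to g_t$, and both strict inequalities persist for large $L$. For fixed $L$ and $t$, [1, Theorem 2.7] states that $\mathbb E\|g^N_t-g^{(L)}_t\|\to0$. Markov's inequality and the boundedness of $A^{-1}$ finish the proof. ∎

## 7 Proof of Theorem 2.6

It suffices to improve (4.3) to

$$\|g_t-f\|\le Ck^{3/2}\mathcal N.\tag{7.1}$$

Lemma 3.3 and (2.2) then give the stated upper bounds. Convergence follows for $s>1$, and by density for $s=1$. The lower bounds were proved in Section 6.

Normalize so that $\mathcal N=n^2$. Let $u$ be given by (4.1), and let $r=u-h_2=-e^{-tG}h$ be the residual. Introduce the Hilbert space

$$V=\{y\in H^2:y(1)=0,\ Ay\in\mathcal H\},\qquad\|y\|_V^2=\|y\|^2+t^{-1}\|Ay\|_{\mathcal H}^2,$$

and the norm $\|z\|_\sharp=\|z\|+\|(tG)^{1/2}z\|$. By (3.12), (4.2) and the spectral theorem,

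$$\|u\|_V+\|r\|_\sharp\le C,\qquad\|h_2\|_{H^j}\le Cn^j\quad(j=0,1,2).$$

We must show that $\|u\|_{H^2}\le Ck^{3/2}n^2$.

*Step 1: identities of Rellich type.* Let $y_0$ solve $Ay_0=0$ with $y_0(0)=1$ and $y_0(1)=0$. Put $b(z)=\langle y_0,z\rangle$. For $y\in H^2$ with $y(1)=0$, we have $y-y(0)y_0\in D(A)$, and therefore

$$\langle y,z\rangle=b(z)y(0)+\langle Ay,A^{-1}z\rangle.\tag{7.2}$$

Let $X=(1-x)\partial_x$. Since the coefficients are constant,

$$AX^jy=(X-2)^jAy+a_0\big(X^j-(X-2)^j\big)y.$$

For $j\le2$, the last operator has order at most one. After an integration by parts, its pairing with $A^{-1}z\in H^1_0$ is at most $C\|y\|\|z\|$.

Apply (5.2) at a scale in $[3W,4W]$ at which the tail index is an even integer. By (2.2), at that scale $[v]\le|v|_*+t^{-1/2}\|v\|$. Together with (7.2), this gives

$$\big|\langle X^jy,z\rangle-b(z)(X^jy)(0)\big|\le Cn^j\|y\|_V\|z\|_\sharp,\qquad y\in V,\ j=1,2.\tag{7.3}$$

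We also use, for $y,z\in H^1$,

$$\langle Xy,z\rangle+\langle y,Xz\rangle=\langle y,z\rangle-y(0)z(0).\tag{7.4}$$

*Step 2: evaluation at the endpoint.* Let $\psi\in V$ represent the functional $y\mapsto y(0)$, and put $\kappa=\psi(0)=\|\psi\|_V^2$. Testing with $y_0$ gives $b(\psi)=1$. Testing with $A^{-1}g$ for $g\in\mathcal H$ gives $|A^{-1}\psi|_*=t^{-1}\|A\psi\|_{\mathcal H}$. Hence $\|\psi\|_\sharp\le2\sqrt\kappa$.

Construct $\Phi$ at the endpoint $0$, at the scale $W/\Lambda$, with $\varphi(0)=1$. The function $y=(1-x)\Phi$ satisfies $\|y\|\le C$ and $y(0)=\delta_-^{-1/2}$. For a large fixed $\Lambda$, Lemma 5.2, (3.3) and (2.2) give

$$|\langle Ay,v\rangle|\le C\big(\sqrt t\,|v|_*+\|v\|\big).$$

By (7.2), $y(0)\le C\|\psi\|_\sharp$. Therefore

$$\kappa\ge c/\delta=ckn.\tag{7.5}$$

*Step 3: the boundary flux of the adjoint.* Put $b=b(r)$. Apply (7.3) with $j=1$ to the pairs $(\psi,\psi)$ and $(u,r)$. Apply it also to $(u,\psi)$ and $(\psi,r)$, and add those two results. Using (7.4), $u=r+h_2$ and $r(0)=0$, we obtain

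$$\psi'(0)=-\tfrac12\kappa^2+O(n\kappa),\qquad b\,u'(0)=O(n),\qquad u'(0)+b\,\psi'(0)=O(n\sqrt\kappa).$$

By (7.5), $|\psi'(0)|\ge\kappa^2/4$ for large $k$. Multiplying the third relation by $b$ gives

$$(b\kappa)^2\le Cn+C|b|n\sqrt\kappa\le Cn+C\sqrt n\,|b\kappa|.$$

Thus $|b|\le C\sqrt n/\kappa\le C\delta\sqrt n$.

*Step 4: conclusion.* By (7.4), $\langle X^2u,r\rangle=-\|Xr\|^2+O(n^2)$. Hence (7.3) with $j=2$ gives

$$\|(1-x)r'\|^2\le C\delta\sqrt n\,\|u\|_{C^2}+Cn^2.$$

The same argument at the other endpoint, with $X=-x\partial_x$, bounds $\|xr'\|^2$. Consequently,

$$\|u\|_{H^1}^2\le C\delta\sqrt n\,\|u\|_{C^2}+Cn^2.\tag{7.6}$$

Let $D=\|u\|_{H^2}$. We may assume that $D\ge n^2$. Lemma 3.1, applied to $Au$, gives $\|u\|_{H^3}\le CD/\delta$. Interpolation then gives $\|u\|_{C^2}\le C\delta^{-1/2}D$ and $D\le C\delta^{-1}\|u\|_{H^1}$. Substitution in (7.6) yields

$$\delta^2D^2\le Ck^{-1/2}D+Cn^2.$$

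Therefore $D\le Ck^{-1/2}\delta^{-2}+Cn/\delta\le Ck^{3/2}n^2$, which proves (7.1). ∎

## 8 Extensions

For Gaussian weights and $d\ge2$, our bounds place the growth exponent between $3/2$ and $2$, and the Sobolev threshold between $1$ and $4/3$. We have not closed these gaps. Section 7 uses the fact that the boundary flux is a scalar at each endpoint.

All our results take the width to infinity before the training time, and the divergence is proved along a sequence of times. They do not describe $t\to\infty$ at fixed width.

Finally, [1] reports that very long training of a RANS closure could become unstable, and suggests stiffness near the walls as the cause. That model is nonlinear and lies outside our theorems. It would be interesting to know whether the boundary layer found here contributes to that instability, and whether a heavy-tailed initialization reduces it.
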